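# Zeroth-Order Yield-Surrogate Optimization Below the Variance-Reduced Rate via Multilevel Monte Carlo Trapping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Margin-based yield optimization minimizes an expected loss over a design box $[0,1]^n$ using simulator outputs alone. For sample losses with Lipschitz gradients and Hessians, Tan et al. state that $O(n\nu^{-2})$ simulations reduce the mean squared gradient mapping to $\nu$. Recursive variance reduction needs $O(n\nu^{-3/2})$. We show that the exponent $3/2$ can be lowered in every dimension under the same assumptions. A method that combines multilevel quadratic models with a randomized trapping search needs $\widetilde O(n\nu^{-\beta_n})$ simulations, where $\beta_n=1$ for $n\le7$ and
$$\beta_n=\frac{3n(n-1)(n-2)}{2(n^3+4n^2-44n+84)}<\frac32\qquad(n\ge7).$$
Neither the hidden constant nor the power of the logarithm depends on the design or process dimension. We also prove lower bounds for arbitrary randomized algorithms. They show that $\beta_n$ is optimal for $n\le7$, and that in general the optimal exponent is $\frac32-\frac{21}{2n}+O(n^{-2})$.

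## I. Introduction

Manufacturing variation makes analog sizing a stochastic optimization problem. A design must be judged over many process realizations, each of which costs a circuit simulation. Tan et al. [1] replace the pass/fail outcome by a smooth loss of the specification margins and minimize its mean with a two-point stochastic gradient method, ZO-MC-SGD. Their Theorem 1 gives a budget of $O(n\nu^{-2})$ simulations for $\nu$-stationarity.

Part of this cost is known to be avoidable. Evaluating one process sample at consecutive iterates reduces the budget to $O(n\nu^{-3/2})$ [2], [3]. To our knowledge, this is the best previous bound for the problem. The exponent $3/2$ is also a known barrier for methods that receive stochastic gradients, even under higher-order smoothness [4], [5].

That barrier, however, is proved on unbounded domains whose dimension grows with the required accuracy. A sizing problem has a given number of parameters, each in a given range. Can a bounded design space be used to get below $3/2$, and by how much?

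Zeroth-order multilevel trapping (ZO-MLT) does so through two observations. First, only the coarse components of the objective need many process samples, and a box has few coarse cells. Second, once these components are known, nearby fine-scale values are cheap. A suitably clustered random search can therefore skip most of a long descent path.

Our contributions are the following:

- **Algorithm.** ZO-MLT combines local multilevel estimates with a branching warm start and an enclosure step that follows the boundaries of low regions.
- **Sample complexity.** Under the assumptions of [1], the budget is $\widetilde O(n\nu^{-\beta_n})$. This is a polynomial improvement over [1]–[3] in every fixed dimension.
- **Lower bounds.** The exponent is optimal for $n\le7$ and within $O(n^{-2})$ of optimal for large $n$. In particular, the leading gain $21/(2n)$ over variance reduction is sharp.

## II. Background and Related Work

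The result draws on stochastic gradient estimation, parametric integration and the query complexity of local search. We first fix the problem and then identify what each area supplies.

### A. Stationarity of the Yield Surrogate

Let $\mathcal X=[0,1]^n$. One simulation returns $\ell(x,\xi)$ for a design $x$ and a process sample $\xi\sim\rho$. A sample can be reused at several designs. The problem is
$$\min_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E\,\ell(x,\xi).$$
The criterion in [1] is the gradient mapping
$$\mathcal G_\eta(x)=\eta^{-1}\big(x-\Pi_{\mathcal X}(x-\eta\nabla F(x))\big).$$
Our upper bound controls the residual $r(x)=\operatorname{dist}(-\nabla F(x),N_{\mathcal X}(x))$, where $N_{\mathcal X}$ is the normal cone. Since $x=\Pi_{\mathcal X}(x+\eta v)$ for $v\in N_{\mathcal X}(x)$, nonexpansiveness of the projection gives
$$\|\mathcal G_\eta(x)\|\le r(x)\qquad\text{for every }\eta>0.\tag{1}$$

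### B. Zeroth-Order Variance Reduction

The rate $n\nu^{-2}$ goes back to Ghadimi and Lan [6] in the unconstrained case. Fang et al. [2] obtained $n\nu^{-3/2}$ with the SPIDER estimator, and Ji et al. [3] gave coordinate-wise and proximal versions. Nested variance reduction [7] keeps reference points on several time scales. Our gradient estimator is also nested, but its corrections belong to cells of the box and are never recomputed.

### C. Multilevel Monte Carlo

Heinrich and Sindambiwe [8] approximate a parameter-dependent expectation by estimating differences of successive interpolants, with fewer samples on finer grids. Rosenbaum and Staum [9] apply this idea to simulation metamodels. We use the same telescoping construction, but evaluate only the parts that the search requests.

### D. Stationary Points in Fixed Dimension

Random sampling followed by descent is due to Aldous [10], and local search by separators to Llewellyn, Tovey and Trick [11]. For smooth functions with exact oracles, grid and trapping methods were developed in [12]–[15].

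The closest recent works are by Ou, Paudice and Wang [16] and by Sun and Bao [17]. They determine randomized query exponents on the cube for exact first- and second-order oracles, respectively. We follow their pattern of sampling, descending and exploring a low component. Our lower bound uses a hidden descending path, as in [12], [13], and rooms with hidden exits, as in [16].

In those works every value costs one query. Here its cost depends on what has been estimated nearby, which changes both the search and the hard instance. The hitting estimate for our warm start is an elementary form of the relation between percolation and capacity on trees [18].

## III. Method

ZO-MLT keeps two tables of local models, one for values and one for gradients. It uses the constants $L,L_2,G,\sigma$ and the starting point $x^0$ of Assumption 1 below. Given a resolution $w=2^{-J}\in[\nu,1]$, set
$$\varepsilon=\frac{\sqrt\nu}{13},\qquad \alpha=\min\Big\{\frac12,\frac{\nu}{4G^2}\Big\},\qquad H=C_0n^4L_2,\qquad\delta=2Hw^3,$$
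where $C_0$ is a sufficiently large absolute constant.

### A. From Simulations to Local Quadratic Models

A *cube of level $j$* is a closed dyadic subcube of $\mathcal X$ with side $t=2^{-j}$. Write $aQ$ for the concentric dilation of $Q$ by $a$. If $Q$ has lower corner $c$, its *nodes* are the $\binom{n+2}{2}$ points $c+\frac t2\mathbf i$ with $\mathbf i\in\mathbb Z_{\ge0}^n$ and $|\mathbf i|_1\le2$. Let $I_Qf$ be the polynomial of total degree at most two that agrees with $f$ at these nodes.

A *link* is a pair $(Q,Q')$ of cubes with sides $t$ and $2t$ such that $3Q\cap3Q'\ne\emptyset$. A table has two kinds of entries:

- The *root entry* estimates $I_{\mathcal X}F-F(0)$. At each node $y$ of $\mathcal X$, it takes a median of means of $\ell(y,\xi)-\ell(0,\xi)$.
- The *entry of a link* estimates $I_QF-I_{Q'}F$ by a sample mean of $I_Q\ell(\cdot,\xi)-I_{Q'}\ell(\cdot,\xi)$.

The *value table* has levels $0,\dots,J$ and error tolerance $\delta/(2C_0n^2(J+1))$ at the nodes of $Q$. The *gradient table* has levels $0,\dots,J'$ and tolerance $\varepsilon t/(2C_0n^2(J'+1))$, where $J'\ge0$ is the least integer with $H4^{-J'}\le\varepsilon/2$. Sample sizes are chosen so that all tolerances hold together with probability at least $1-\alpha$. Each entry uses independent samples, is computed when first requested, and is then stored.

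A *chain for $x$* consists of one cube $Q_j$ at each level of a table, with $x\in3Q_j$. Its *model* is the root entry plus the entries of the links $(Q_j,Q_{j-1})$.

Cubes of side $w$ are called *leaves*. To *score* a leaf $q$, form the value model of the chain consisting of $q$ and its ancestors. The score $V(q)$ is the minimum of this model over $q$, and $x_q$ is a minimizer.

### B. Multilevel Descent

The routine $\mathrm{Descend}(x)$ keeps a chain in the gradient table. Initially each $Q_j$ contains $x$. It is replaced, by a cube containing the current iterate, only when that iterate leaves $3Q_j$.

At each step, let $g$ be the gradient of the chain's model at $x$, and compute $x^+=\Pi_{\mathcal X}(x-g/L)$. If $L\|x^+-x\|\le4\varepsilon$, the whole algorithm stops and outputs $x^+$. Otherwise the iterate moves to $x^+$. The routine returns its iterate once the total distance travelled reaches
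$$\Lambda=\max\{1,5\delta/\varepsilon\}.$$

### C. Branching Warm Start and Trapping

A *probe* of a leaf scores that leaf. A probe of a larger cube selects $64$ of its $2^n$ children, uniformly with replacement, and probes each selection independently. Halving a cube divides the cost of a value entry by $64$, so a probe has the same budget at every level.

For $n\ge8$, let $\tau(Q)$ be the side of $Q$ in units of $w$, and put $\tau_*=w^{-n/(2n-7)}$. A set $Z$ of leaves is *spread* if each cube $Q$ of level at most $J$ contains at most $\tau(Q)^{n-6}$ of its leaves. Such a cube is *full* when equality holds. In particular, every leaf of $Z$ is full.

**Algorithm 1: ZO-MLT**

1. If $n\le7$, set $\mathcal P=\{\mathcal X\}$ and $x=x^0$, and go to step 4.
2. *Warm start.* Run $\lceil(J+1)(\tau_*w)^{6-n}\log(1/\alpha)\rceil$ independent probes of $\mathcal X$. Let $q$ be the scored leaf with the least score $\theta$, and set $x\leftarrow\mathrm{Descend}(x_q)$. Call a leaf *low* if its score is below $\theta$.
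3. *Enclosure.* Start with $Z=\{q_0\}$, where $q_0$ is a leaf containing $x$. Score all leaves that meet the boundary of a full cube. If one of them is low and is contained in no full cube, add it to $Z$ and repeat. Otherwise let $\mathcal P$ be the family of full cubes.
4. *Refinement.* Let $\Omega=\bigcup_{Q\in\mathcal P}Q$. Score one leaf in $\Omega$ containing $x$, and all leaves in $\Omega$ that meet the boundary of a member of $\mathcal P$. For the best leaf $q$ of this batch, set $x\leftarrow\mathrm{Descend}(x_q)$.
5. Choose $Q\in\mathcal P$ containing $x$, replace $\mathcal P$ by the children of $Q$, and return to step 4.

If the budget is exhausted or a step is undefined, the algorithm outputs $x^0$.

## IV. Theoretical Analysis

The budget has three ingredients: the price of an entry, the entries used by a descent, and the entries used by the search. We bound these in order and then show how much room for improvement remains. Proofs are in the appendices. The hypotheses are those of Theorem 1 in [1].

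**Assumption 1.** For almost every $\xi$, the function $\ell(\cdot,\xi)$ has an $L$-Lipschitz gradient and an $L_2$-Lipschitz Hessian on $\mathbb R^n$. For all $x\in\mathcal X$,
$$\|\nabla F(x)\|\le G,\qquad\mathbb E\|\nabla\ell(x,\xi)-\nabla F(x)\|^2\le\sigma^2.$$
A point $x^0\in\mathcal X$ with $F(x^0)-\min_{\mathcal X}F\le\Delta$ is given.

We call the positive numbers $L,L_2,G,\sigma,\Delta$ the *problem constants*.

### A. Estimator Guarantees and Sample Complexity

In the three propositions, $n\le\log(1/\nu)$. We write $X\lesssim Y$ if $X\le K\log^a(1/\nu)\,Y$, where $a$ is absolute and $K$ depends only on the problem constants. Fixed powers of $n$ and $J+1$ are therefore absorbed, while exponential factors are displayed.

**Proposition 1 (Model accuracy and cost).** *There is an event $\mathcal E$ of probability at least $1-\alpha$ on which, for every $x\in\mathcal X$ and every chain for $x$,*

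- *the value model at $x$ is within $\delta$ of $F(x)-F(0)$;*
- *the gradient of the gradient-table model at $x$ is within $\varepsilon$ of $\nabla F(x)$.*

*An entry of side $t$ costs $\lesssim(t/w)^6$ simulations in the value table and $\lesssim t^4/\varepsilon^2$ in the gradient table.*

Coarse entries are the expensive ones. A long path in the box must reuse them, so its cost grows sublinearly with its length.

**Proposition 2 (Cost of a descent).** *On $\mathcal E$, $\mathrm{Descend}(x)$ either outputs a point with $r\le9\varepsilon$, or returns $x'$ with $F(x')\le F(x)-5\delta$ along a polygonal path on which $F\le F(x)$. It uses $\lesssim\varepsilon^{-2}\Lambda$ simulations. For $n\ge4$, it uses $\lesssim\varepsilon^{-2}\Lambda^{(n-4)/(n-1)}$.*

The search ensures that only logarithmically many descents are needed.

**Proposition 3 (Cost of the search).** *Let $p_n=6$ for $n\le7$ and $p_n=n(n-1)/(2n-7)$ for $n\ge8$. With probability at least $1-2\alpha$, the event $\mathcal E$ holds and Algorithm 1, run without a budget cap, outputs a point with $r\le9\varepsilon$ after at most $J+2$ descents and $\lesssim C_1^nw^{-p_n}$ value-table simulations. Here $C_1\ge1$ is absolute.*

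A smaller $w$ makes descent cheaper and search more expensive. Balancing the two gives the main result.

**Theorem 1 (Sample complexity).** *Let Assumption 1 hold. Put $\beta_n=1$ for $n\le7$, and for $n\ge8$ put*
$$\beta_n=\frac{3n(n-1)(n-2)}{2(n^3+4n^2-44n+84)}=1+\frac{(n-4)(n-6)(n-7)}{2(n^3+4n^2-44n+84)}.\tag{2}$$
*For every $n\ge1$ and $0<\nu\le1/3$, there is an algorithm whose output $\hat x\in\mathcal X$ satisfies*
$$\mathbb E\|\mathcal G_\eta(\hat x)\|^2\le\mathbb E\,r(\hat x)^2\le\nu\qquad\text{for all }\eta>0,$$
*and which uses at most*
$$B=O\Big(n\min\big\{\nu^{-3/2},\ \nu^{-\beta_n}\log^a(1/\nu)\big\}\Big)$$
*simulations. The exponent $a$ is absolute, and the hidden constant depends only on the problem constants.*

The first term in the minimum is the known SPIDER bound. The second is attained by ZO-MLT when $n$ is at most a small multiple of $\log(1/\nu)$. For larger $n$ it follows from the first.

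### B. Lower Bound

Put $\mu_n=0$ for $n\le14$, and for $n\ge15$ put
$$\mu_n=\max_{k\in\mathbb Z}\min\Big\{\frac{k-6}2,\frac{n-7-k}3\Big\}.$$
Define
$$\underline\beta_n=\frac{3(2+\mu_n)}{2(3+\mu_n+2\mu_n/n)}.$$

**Theorem 2 (Lower bound).** *Fix $n$ and the problem constants. There is $c>0$ such that the following holds for all sufficiently small $\nu$. Consider any randomized algorithm that makes at most $B$ evaluations of $\ell$, choosing both $x\in\mathbb R^n$ and $\xi$ adaptively, and outputs $\hat x\in\mathcal X$. If*
$$B\le c\max\big\{\nu^{-1},\ \nu^{-\underline\beta_n}/\log^2(1/\nu)\big\},$$
*then some instance satisfying Assumption 1, with $\xi$ uniform on $[0,1)$, has $\mathbb E\|\mathcal G_\eta(\hat x)\|^2>\nu$ for all $0<\eta\le1/(2L)$.*

Thus the optimal budget is $\widetilde\Theta(1/\nu)$ for $n\le7$. Since $\mu_n=n/5+O(1)$, both $\beta_n$ and $\underline\beta_n$ equal
$$\frac32-\frac{21}{2n}+O(n^{-2}).$$
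Table I evaluates the bounds at the five benchmark dimensions of [1].

**Table I.** Exponent of $1/\nu$ in the budget. Upper bounds are rounded up and lower bounds down.

| $n$ | ZO-MC-SGD [1] | SPIDER [2], [3] | Theorem 1 | Theorem 2 (lower) |
|---|---|---|---|---|
| 6 | 2 | 1.5 | **1** | 1 |
| 14 | 2 | 1.5 | **1.094** | 1 |
| 18 | 2 | 1.5 | **1.144** | 1.094 |
| 22 | 2 | 1.5 | **1.185** | 1.141 |
| 30 | 2 | 1.5 | **1.245** | 1.220 |

## V. Discussion

The improvement uses two hypotheses already present in [1]. Lipschitz sample Hessians make fine corrections cheap, and the box limits the number of coarse ones. Theorem 2 shows that the gain must shrink with dimension: no single exponent below $3/2$ works for all $n$.

The results concern high-accuracy simulation counts. The logarithmic factors are large, arithmetic is not counted, and we report no circuit experiments. We therefore claim no advantage at budgets of a few hundred simulations. As in [1], stationarity refers to the surrogate and does not by itself certify yield.

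For $n\ge8$ the two exponents do not coincide, and the exact one remains open. In particular, the largest dimension admitting $\widetilde O(1/\nu)$ simulations lies between 7 and 14.

## VI. Conclusion

Multilevel estimation and trapping lower the simulation exponent for box-constrained stationarity below $3/2$ in every dimension, with no added assumption. The resulting exponent is optimal through dimension seven. For large dimension, its leading deviation from $3/2$ is also optimal.

## Appendix A: Proofs of Section IV-A

Here $C$ denotes an absolute constant. Subtracting a constant from $\ell$, we assume $F(0)=0$. Entries use independent samples, so we may regard both tables as drawn in full before the algorithm starts.

### Proof of Proposition 1

*Interpolation.* Let $\Delta_i$ be the forward difference with step $t/2$ in coordinate $i$. Newton's formula gives
$$I_Qf(c+\tfrac t2y)=f(c)+\sum_i\Big[y_i\Delta_if(c)+\tbinom{y_i}2\Delta_i^2f(c)\Big]+\sum_{i<j}y_iy_j\Delta_i\Delta_jf(c).$$
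On $5Q$ we have $|y_i|\le6$. Hence
$$|I_Qf|+t\|\nabla I_Qf\|\le Cn^2\max_{\text{nodes of }Q}|f|\qquad\text{on }5Q.\tag{3}$$
If $f$ has an $L_2$-Lipschitz Hessian, subtract its quadratic Taylor polynomial at the center of $Q$. On $5Q$ the remainder is at most $CL_2n^{3/2}t^3$, and its gradient is at most $CL_2nt^2$. Since $I_Q$ reproduces quadratics, (3) yields, for $C_0$ large enough,
$$|f-I_Qf|+t\|\nabla(f-I_Qf)\|\le Ht^3\qquad\text{on }5Q.\tag{4}$$
This applies to $F$ and to almost every sample loss.

*Sampling.* For a link $(Q,Q')$, the centers are within $9t/2$ in each coordinate. Thus $Q\subset5Q'$, and there are at most $(5/t)^n$ links of side $t$. At a node of $Q$, the sampled polynomial equals $\ell-I_{Q'}\ell$, which is bounded by $8Ht^3$ by (4). At a root node $y$ we have $\|y\|\le1$, so integrating the gradient shows that $\ell(y,\xi)-\ell(0,\xi)$ has variance at most $\sigma^2$.

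The logarithm of the total number of nodal values is $\lesssim1$. By Hoeffding's inequality, the median-of-means bound and a union bound, tolerance $\zeta$ at side $t$ needs $\lesssim1+t^6/\zeta^2$ samples. Each sample takes $O(n^2)$ simulations. The stated costs follow because $t\ge w$ in the value table and $t^2\ge\min\{1,\varepsilon/(8H)\}$ in the gradient table.

*Accuracy.* Let $\mathcal E$ be the event that all tolerances hold. The exact entries along a chain telescope to the interpolant of $F$ on its finest cube. By (4), that interpolant has value error at most $\delta/2$ in the first table and gradient error at most $\varepsilon/2$ in the second. By (3), with $C_0\ge C$, the sampling errors add at most the same amounts. ∎

### Proof of Proposition 2

*Progress.* Put $d=x^+-x$. Optimality of the projection gives $-g-Ld\in N_{\mathcal X}(x^+)$ and $\langle g,d\rangle\le-L\|d\|^2$. The first relation implies $r(x^+)\le2L\|d\|+\varepsilon$, which is at most $9\varepsilon$ when the algorithm stops.

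Otherwise $L\|d\|>4\varepsilon$, and for $0\le s\le1$,
$$F(x+sd)\le F(x)-s\|d\|\big(\tfrac L2\|d\|-\varepsilon\big)\le F(x)-s\varepsilon\|d\|.$$
Summing over a path of length at least $\Lambda$ proves the first assertion.

*Cost.* A chain cube of side $t$ is replaced only after a further distance $t$ has been travelled. All gradient requests occur before the total distance reaches $\Lambda$. The routine therefore uses at most $1+2\Lambda/t\le3\Lambda/t$ links of side $t$, and their cost is
$$\lesssim\varepsilon^{-2}t^4\min\{(5/t)^n,\ 3\Lambda/t\}.$$
This is $\lesssim\varepsilon^{-2}\Lambda$. For $n\ge4$, bound the minimum by the geometric mean with weights $3/(n-1)$ and $(n-4)/(n-1)$. That mean is at most $Ct^{-4}\Lambda^{(n-4)/(n-1)}$. Summing over the levels completes the proof. ∎

### Proof of Proposition 3

Condition on tables for which $\mathcal E$ holds. All scores are then fixed, and
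$$F(x_q)-\delta\le V(q)\le F(y)+\delta\qquad(y\in q).\tag{5}$$
Call $(\Omega,x)$ a *trap* if $\Omega$ is a union of leaves, $x\in\Omega$, and $F\ge F(x)+3\delta$ on the boundary of $\Omega$ relative to $\mathcal X$. The pair $(\mathcal X,x^0)$ is vacuously a trap.

For $n\ge8$ we will use
$$1\le\tau_*\le1/w,\qquad w^{-n}\tau_*^{6-n}=\tau_*^{n-1}=w^{-p_n}\ge w^{-6}.\tag{6}$$

*Warm start.* Fix a spread set $Z$. Let $d(Q)\le1$ be the number of its leaves in $Q$ divided by $\tau(Q)^{n-6}$. Then $d(Q)=2^{6-n}\sum d(Q')$, summed over the children of $Q$. Let $\pi(Q)$ be the probability that a probe of $Q$ scores a leaf of $Z$.

We claim that $\pi(Q)\ge d(Q)/(k+1)$ when $\tau(Q)=2^k$. For leaves this is an equality. For $k\ge1$, induction gives
$$1-\pi(Q)=\Big(1-2^{-n}\sum\pi(Q')\Big)^{64}\le e^{-d(Q)/k}.$$
The claim follows from $1-e^{-u}\ge u/(1+u)$ and $d(Q)\le1$.

Put $P=\tau_*^{n-6}$. Among spread sets with at least $P$ leaves, if any exist, choose one whose largest score is least. Each probe of $\mathcal X$ hits it with probability at least $(\tau_*w)^{n-6}/(J+1)$. With probability at least $1-\alpha$, some probe hits it, so $\theta$ is at most its largest score. Consequently,
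$$\text{every spread set of low leaves has fewer than }P\text{ elements.}\tag{7}$$
Assume (7) from now on.

A probe visits at most $64^j$ cubes of level $j$, each costing $\lesssim64^{-j}w^{-6}$. By (6), all probes together cost $\lesssim w^{-p_n}$.

*Enclosure produces a trap.* If step 2 does not stop the algorithm, then $F(x)\le\theta-4\delta$ by (5) and Proposition 2. Hence $q_0$ is low. No leaf is added inside a full cube, so $Z$ stays spread, and (7) gives $|Z|<P$. There are at most $P/\tau^{n-6}$ full cubes with $\tau(Q)=\tau$, and none with $\tau(Q)\ge\tau_*$.

Let $\Omega$ be the final union of the full cubes. A point $y$ of its relative boundary belongs to a leaf that is not contained in $\Omega$ and meets the boundary of a full cube. This leaf was scored and is not low. Thus $F(y)\ge\theta-\delta\ge F(x)+3\delta$, and $(\Omega,x)$ is a trap.

*Cost of the enclosure.* Measure sides and $\ell_\infty$ distances in units of $w$. Let $N_\tau$ count the cubes of side $\tau$ that contain a leaf scored in step 3. The cost is $\lesssim\sum_\tau N_\tau\tau^6$, summed over $J+1$ dyadic values. For $\tau\ge\tau_*$, the bound $N_\tau\le(w\tau)^{-n}$ and (6) give $N_\tau\tau^6\le w^{-p_n}$.

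Fix $\tau<\tau_*$, and call a full cube *small* if its side is less than $\tau$. A scored leaf $q$ meets the boundary of a full cube $Q_1$. If $Q_1$ is small, consider the first leaf of $Z$ placed in it. Either this leaf is $q_0$, or it met the boundary of a cube $Q_2$ that was already full.

Continue in this way. Each cube became full strictly before the preceding one, so the cubes $Q_1,Q_2,\dots$ are distinct, and $Q_i$ meets $\partial Q_{i+1}$. The sequence ends at a cube that contains $q_0$ or is not small. There are two cases.

1. The sides of the small cubes in the sequence sum to less than $\tau$. Then $q$ is within distance $\tau$ of $q_0$, or of the boundary of a full cube of side $\tau'\ge\tau$. The number of cubes of side $\tau$ containing such leaves is at most
$$C^n\Big(1+\sum_{\substack{\tau\le\tau'<\tau_*\\ \tau'\text{ dyadic}}}\frac P{\tau'^{\,n-6}}\Big(\frac{\tau'}\tau\Big)^{n-1}\Big)\le3C^n\Big(\frac{\tau_*}\tau\Big)^{n-1}.$$

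2. Otherwise, an initial segment of small cubes has sides summing to a number in $[\tau,2\tau)$. These cubes lie within distance $2\tau$ of $q$. A full cube of side $\tau'$ contains at least $\tau'$ leaves of $Z$, and a leaf is contained in at most $J+1$ cubes. Hence at least $\tau/(J+1)$ leaves of $Z$ lie within distance $2\tau$ of $q$. By double counting, at most $C^n(J+1)P/\tau$ cubes of side $\tau$ contain such a leaf $q$.

Multiply both counts by $\tau^6$. Since $n\ge8$ and $P\tau^5\le\tau_*^{n-1}$, we obtain $N_\tau\tau^6\lesssim C^nw^{-p_n}$.

*Refinement.* Suppose that step 4 starts with a trap $(\Omega,x)$. By (5), its best leaf satisfies $F(x_q)\le F(y)+2\delta$ for every point $y$ in a leaf of the batch. Taking $y=x$ shows that the descent path cannot meet the relative boundary of $\Omega$. It therefore stays in $\Omega$.

If the algorithm does not stop, the endpoint $x'$ lies in some $Q\in\mathcal P$ and satisfies $F(x')\le F(y)-3\delta$ for all those points $y$. The batch covers $\partial Q$, so $(Q,x')$ is a trap. Moreover, $Q$ cannot be a leaf, since we could then take $y=x'$. The side halves in every further round, so there are at most $J+1$ rounds and $J+2$ descents in total.

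It remains to bound the scoring cost. Scoring the one leaf that contains $x$ costs $\lesssim w^{-6}$. For $n\ge8$, the other leaves of the first round were scored in step 3. Every other batch follows the boundaries of at most $2^n$ cubes of a common side $\tau'$. It uses at most $C^n\max\{1,\tau'/\tau\}^{n-1}$ entries of side $\tau$.

For $n\ge8$ we have $\tau'\le\tau_*$, so the cost is $\lesssim C^n(\tau_*^{n-1}+w^{-6})$. For $n\le7$ we have $\tau'\le1/w$, so it is $\lesssim C^nw^{-6}$. Both are $\lesssim C^nw^{-p_n}$. ∎

### Proof of Theorem 1

For $n\ge8$,
$$\frac32-\beta_n=\frac32\cdot\frac{7n^2-46n+84}{n^3+4n^2-44n+84}.$$
Together with (2), this gives $1\le\beta_n<3/2$ and $3/2-\beta_n\le21/(2n)$ for all $n$.

*The case $n\le c_0\log(1/\nu)$.* Here $c_0\le1$ is a small absolute constant. Let $B_0=\nu^{-\beta_n}$, and choose a dyadic $w$ with
$$C_1^2B_0^{-1/p_n}\le w<2C_1^2B_0^{-1/p_n}.$$
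Since $6\le p_n\le6n$, we have $\nu\le w\le2C_1^2e^{-1/(6c_0)}\le1$ for $c_0$ small enough. Since $p_n\ge n/2$, the search costs $\lesssim C_1^{n-2p_n}B_0\le B_0$. This choice of $w$ thus removes the exponential factor in Proposition 3.

Also $\Lambda\lesssim\max\{1,B_0^{-3/p_n}/\varepsilon\}$. For $n\le7$ this is $\lesssim1$, so a descent costs $\lesssim1/\nu$. For $n\ge8$, Proposition 2 gives a cost
$$\lesssim\nu^{-1}+\nu^{-\frac{3(n-2)}{2(n-1)}}B_0^{-\frac{3(n-4)}{p_n(n-1)}}\le2B_0,$$
because (2) is the solution of
$$\beta_n\Big(1+\frac{3(n-4)(2n-7)}{n(n-1)^2}\Big)=\frac{3(n-2)}{2(n-1)}.$$

Cap the budget at the resulting bound, which is $\lesssim B_0$. Since $r\le G$ everywhere, Proposition 3 yields
$$\mathbb E\,r(\hat x)^2\le81\varepsilon^2+2\alpha G^2\le\nu.$$

*The bound $O(n\nu^{-3/2})$ for all $n$.* We recall the argument of [2], [3] in the form needed for $r$. Run $x^{k+1}=\Pi_{\mathcal X}(x^k-g_k/(2L))$ for $T=b^2$ steps. When $b$ divides $k$, let $g_k$ average $b^2$ fresh sample gradients. Otherwise, add to $g_{k-1}$ an average of $b$ fresh differences $\nabla\ell(x^k,\xi)-\nabla\ell(x^{k-1},\xi)$. Replace each sample gradient by forward differences, at a cost of $n+1$ simulations. By $L$-smoothness, a small enough difference step changes every $g_k$ by at most $\sigma/b$.

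Put $d_k=x^{k+1}-x^k$ and $e_k=g_k-\nabla F(x^k)$. Let $S=\sum_k\mathbb E\|d_k\|^2$ and $E=\sum_k\mathbb E\|e_k\|^2$. Orthogonality of martingale increments and $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$ give
$$E\le\tfrac32(\sigma^2+L^2S)+3\sigma^2.$$
Smoothness gives $F(x^{k+1})\le F(x^k)-L\|d_k\|^2+\|e_k\|^2/(2L)$, so $L^2S\le L\Delta+E/2$. Hence $L^2S+E\le C(L\Delta+\sigma^2)$.

Since $r(x^{k+1})\le3L\|d_k\|+\|e_k\|$, a uniformly random iterate among $x^1,\dots,x^T$ has $\mathbb E\,r^2\le C(L\Delta+\sigma^2)/b^2$. Thus $b=O(\nu^{-1/2})$ suffices, at a cost $O(nb^3)$.

*Combining the bounds.* If $n>c_0\log(1/\nu)$, then $\nu^{-3/2}\le e^{21/(2c_0)}\nu^{-\beta_n}$, so the last method meets both terms of the minimum. Otherwise use whichever method has the smaller budget. Inequality (1) finishes the proof. ∎

## Appendix B: Proof of Theorem 2

Auxiliary notation is local to this appendix. The constants $c,C$ may depend on $n$ and on the problem constants.

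### A. Preliminary Reductions

*Feasible descent.* Suppose that $\|d\|=1$, $x+td\in\mathcal X$ and $\langle\nabla F(x),d\rangle\le-a$, with $t,a>0$. The projection inequality reads $\langle\mathcal G_\eta-\nabla F,\,td+\eta\mathcal G_\eta\rangle\le0$. It implies
$$\|\mathcal G_\eta(x)\|\ge\frac{ta}{t+\eta\|\nabla F(x)\|}.\tag{8}$$

*Random instances.* Our losses are affine in finitely many signs. Divide $[0,1)$ into $N$ equal intervals. For each interval, draw these signs independently with prescribed means, and use them whenever $\xi$ lies in that interval.

Let $\bar F$ be the function obtained by replacing each sign by its mean. As $N\to\infty$, $\sup_{\mathcal X}\|\nabla F-\nabla\bar F\|\to0$ in probability. None of the information bounds below depends on $N$, so we take $N$ large enough to make this difference negligible. It also suffices to bound $\ell$ and its first three derivatives by $C$, since multiplication by a small constant then enforces Assumption 1.

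*The bound $c/\nu$.* This is the standard two-point argument. Take $\ell=\zeta x_1$, which satisfies Assumption 1 after the same scaling, and let the sign $\zeta$ have mean $\varepsilon$ or $-\varepsilon$ with equal probability. The Kullback–Leibler divergence between the two transcripts is at most $CB\varepsilon^2$. If $B\le c/\varepsilon^2$, Pinsker's inequality shows that, with probability at least $1/3$, the output is at distance at least $1/2$ from the minimizing face. Apply (8) with $\varepsilon=C\sqrt\nu$.

This settles $n\le14$. For $n\ge15$, write $\mu=\mu_n>0$, let $k$ attain the maximum in its definition, and put $l=n-1-k$. Then
$$k\ge6+2\mu,\qquad l\ge6+3\mu.\tag{9}$$
For a large integer $J$, set
$$h=2^{-J},\quad m=\lceil h^{-\mu}\rceil,\quad R\asymp m^{-1/n},\quad w=hR,\quad\delta=w^3,\quad\gamma\asymp\delta/m,\quad\varepsilon=\gamma/R.$$
The constants in $R$ and $\gamma$ are fixed next.

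### B. Construction

*A long tube.* Call $x_1$ the height, and write $x=(x_1,x')$. Take an even $g\asymp m^{1/n}$ with $g^n\ge m$, and a Hamiltonian cycle of the horizontal grid $\{1,\dots,g\}^{n-1}$. Round its corners by a fixed smooth arc. Traverse it $g$ times, rising uniformly by one unit per lap. Bend the beginning into a vertical ray from below and the end into a vertical ray going up.

The local shapes of this curve form a compact family, and distinct strands are uniformly separated. It therefore has an embedded tubular neighborhood whose radius is independent of $g$. After a constant dilation, we obtain a unit-speed curve $\Gamma$ with tubular radius above $10$, curvature at most $1/20$ and bounded higher derivatives. Its winding part has length between $3m$ and $Cm$, and $\Gamma_1'\ge cg^{1-n}$ everywhere.

Choose an orthonormal normal frame with $E_j'=-\langle\Gamma'',E_j\rangle\Gamma'$, and define
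$$\Phi(s,v)=R\Big(\Gamma(s)+\sum_jv_jE_j(s)\Big),\qquad\|v\|\le10.$$
Take $R$ to be a small multiple of $1/g$, and translate the curve. We may then assume that, outside $[1/4,3/4]^n$, the tube consists of two vertical cylinders, the lower with $s<0$ and the upper with $s>3m$.

We have $\|D^j\Phi\|\le CR$ and $\|D^j\Phi^{-1}\|\le CR^{-j}$ for $1\le j\le3$. On the part of the tube in $[-1,2]^n$, $|s|\le Cm$. Finally, $\partial_s\Phi$ equals $R\Gamma'$ times a factor in $[1/2,3/2]$.

*Background.* Put $b=\delta x_1$ outside the tube, and inside it put
$$b=\delta\big[(1-\chi(v))x_1+\chi(v)R\Gamma_1(s)\big].$$
Here $\chi$ is a smooth cutoff that equals one for $\|v\|\le9$ and zero near $\|v\|=10$. On the vertical cylinders $b=\delta x_1$, and for $\|v\|\le9$ it depends only on $s$. Choosing the constant in $\gamma$ small enough gives
$$\gamma\le\partial_sb\le2\delta R\qquad\text{throughout the tube.}\tag{10}$$

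*A hidden valley.* Let $S(t)=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. It is smooth and satisfies $S'\ge8S(1-S)$. Put $\lambda(t)=3S(t-1)$.

Write $v=(y,z)\in\mathbb R^k\times\mathbb R^l$. Let $U\subset\mathbb R^k$ and $U'\subset\mathbb R^l$ be cubes of diameter $1/2$ centered at the origin. Draw $u_1,\dots,u_m\in U$ and $z_2,\dots,z_{m+1}\in U'$ independently and uniformly. Set $u_0=0$ and $z_1=0$.

For $1\le i\le m$, *stage $i$* is the part of the tube where $t=s-3(i-1)\in[0,3)$. Define
$$W=\lambda(\|z-\bar z(s)\|/h)+A(s,y)$$
on its three parts as follows.

- *Opening*, $0\le t\le1$. Here $\bar z=z_i$ and $A=\lambda(\|y-u_{i-1}\|/a(t))$, where $a(t)=h+(2-h)S(t)$.
- *Closing*, $1\le t\le2$. Here $\bar z=z_i$ and
$$A=(1-S(t-1))\,\lambda(\|y-u_{i-1}\|/2)+S(t-1)\,\lambda(\|y-u_i\|/h).$$
- *Shifting*, $2\le t\le3$. Here $\bar z=z_i+S(t-2)(z_{i+1}-z_i)$ and $A=\lambda(\|y-u_i\|/h)$.

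Extend $W$ constantly in $s$ to $s<0$ (stage $0$) and to $s\ge3m$ (stage $m+1$). The result is smooth. The *valley* is $\{W<2\}$. On it, $\|z-\bar z(s)\|<2h$, $\|z\|\le1$ and $\|y\|\le6$.

Put $T=1-S(W-1)$, extended by zero outside the tube. Let $D=b+\gamma s+C\delta$, with the constant chosen so that $D\asymp\delta$ and $D\ge\delta$ on the part of the tube in $[-1,2]^n$. Define $F_0=b-TD$.

*A weak slope toward each exit.* Let $\phi(t)=1-S((2t-1)/13)$, which equals one for $t\le1/2$ and zero for $t\ge7$. Let $\chi_i(s,z)$ be translates of a fixed smooth cutoff, supported in the interior of stage $i$ with $\|z\|<2$, and equal to one on the closing part with $\|z\|\le1$.

For a dyadic subcube $Q$ of $U$ with level $j=j(Q)\in\{0,\dots,J\}$ and center $c_Q$, put
$$\psi_{i,Q}=\chi_i(s,z)\,\phi(2^j\|y-c_Q\|),\qquad f=-c_1\gamma\sum_{i=1}^m\sum_{Q\ni u_i}2^{-j(Q)}\psi_{i,Q}.$$
If $u_i\in Q$, then $\|u_i-c_Q\|\le2^{-j-2}$. The $y$-gradient of this term therefore vanishes unless $2^j\|y-u_i\|\in[1/4,8]$, which holds for at most six levels. The values of the terms sum geometrically. Hence, in tube coordinates,
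$$\|\nabla f\|\le Cc_1\gamma.\tag{11}$$

Let $\mathcal C_i$ be the set of valley points in the closing part of stage $i$ with $\|y-u_i\|\ge h$. On $\mathcal C_i$ we also have $\|y-u_i\|\le5$. Let $Y$ denote differentiation in the $y$-direction $(y-u_i)/\|y-u_i\|$.

On $\mathcal C_i$, every term of $f$ has nonnegative $Y$-derivative, because $\langle y-c_Q,y-u_i\rangle\ge0$ wherever $\phi'\ne0$. Some level has $2^j\|y-u_i\|\in[1,5]$. At this level $2^j\|y-c_Q\|\in[3/4,21/4]$, and the cosine of the angle between $y-c_Q$ and $y-u_i$ exceeds $1/2$. Thus
$$Yf\ge cc_1\gamma\qquad\text{on }\mathcal C_i.\tag{12}$$

*The loss.* Let $o$ be the horizontal position of the axis of the lower cylinder, and put $\vartheta(x)=c_2\varepsilon(\|x'-o\|^2+w^2)^{1/2}$. Let $\chi_0$ be a fixed smooth cutoff that equals one near $\mathcal X$ and is supported in $[-1,2]^n$. Define
$$\ell(x,\xi)=\chi_0(x)\Big[F_0+\vartheta+\sum_{i,Q}\zeta_{i,Q}(\xi)\frac{(2^{-j(Q)}R)^3}{J+1}\psi_{i,Q}\Big].$$
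The sign $\zeta_{i,Q}$ has mean $-\theta_{j(Q)}$ if $u_i\in Q$, and mean zero otherwise, where
$$\theta_j=c_1(J+1)4^j\gamma/R^3\le CJ4^jh^3/m.\tag{13}$$
For large $J$, all $\theta_j\le1/2$. On $\mathcal X$, the mean function is $\bar F=F_0+f+\vartheta$.

For $j\le3$, the $j$th derivatives of $W$ in tube coordinates are $O(h^{-j})$. Since $\varepsilon\le C\delta$, the $j$th derivatives of $F_0+\vartheta$ with respect to $x$ are $O(\delta w^{-j})$ on $[-1,2]^n$. At any point, only $O(1)$ bumps of each level are nonzero, and each contributes $O(1/(J+1))$ to the derivatives through order three. Thus $\ell$ has the required bounds. Moreover, $\|\nabla\bar F\|\le Cw^2$ on $\mathcal X$.

### C. Location of Stationary Points

We first show that $\|\nabla(F_0+f)\|\ge c\gamma$, in tube coordinates, on the part of the tube in $\mathcal X$. Outside the valley, $\partial_sF_0\ge\gamma$ by (10). Inside it,
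$$\nabla F_0=\kappa\nabla s+M\nabla W,\qquad\kappa=(1-T)\partial_sb-T\gamma,\qquad M=DS'(W-1)\ge8\delta T(1-T).$$

Consider a valley point outside all the sets $\mathcal C_i$. There is a bounded vector $X$ with $s$-component one and $XW=0$. Its transverse part is $(a'/a)(y-u_{i-1})$ in $y$ during opening, $\bar z'(s)$ in $z$ during shifting, and zero elsewhere. Hence $XF_0=\kappa$, which gives $\|\nabla F_0\|\ge c\gamma$ when $|\kappa|\ge\gamma/4$.

If $|\kappa|<\gamma/4$, then (10) gives $T>3/8$ and $1-T>\gamma/(16\delta R)$. Therefore $M\ge c\gamma$ and $1<W<2$. At the points considered, each nonzero summand of $W$ has the form $\lambda(\text{distance}/a)$ with $a\le2$, one in $y$ and one in $z$. One of them lies in $[1/2,2]$, so $\|\nabla_vW\|\ge c$. Again $\|\nabla F_0\|\ge c\gamma$.

By (11), these bounds survive the addition of $f$ when $c_1$ is small. On $\mathcal C_i$, both terms of $A$ have nonnegative $Y$-derivative. Indeed, the first varies in $y$ only where $\|y-u_{i-1}\|\ge2$, while $\|u_i-u_{i-1}\|\le1/2$. Thus $YF_0\ge0$, and (12) gives the bound there as well.

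Choosing $c_2$ small, we conclude that $\|\nabla_x\bar F\|\ge c\varepsilon$ on the part of the tube in $\mathcal X$.

Now let $x\in\mathcal X$ be any point outside the stage-$(m+1)$ valley. We exhibit a unit vector $d$ with $x+wd\in\mathcal X$ and $\langle\nabla\bar F(x),d\rangle\le-c\varepsilon$.

- If $x$ is in the tube and $1/8\le x_1\le7/8$, take the negative gradient direction.
- At every other such point with $x_1\ge1/8$, we have $\partial_1\bar F=\delta$. Move down.
- If $x_1<1/8$ and $\|x'-o\|<w$, then $W=0$ and $\partial_1\bar F=-\varepsilon$. Move up.
- If $x_1<1/8$ and $\|x'-o\|\ge w$, move horizontally toward $o$. In this direction $F_0$ does not increase, $f$ vanishes, and $\vartheta$ decreases at rate at least $c_2\varepsilon/\sqrt2$.

By (8) and the choice of $N$, with probability at least $0.99$ we have
$$\|\mathcal G_\eta(x)\|\ge c\varepsilon\quad\text{outside the stage-}(m+1)\text{ valley, for all }\eta\le1/(2L).\tag{14}$$

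### D. Number of Queries

Treat the output as one extra query. A query *unlocks* stage $i\in\{1,\dots,m\}$ if it lies in that stage and $\|y-u_i\|<2h$. A query in stage $j$ is *early* if one of the stages $1,\dots,j-1$ is still locked. Consider a modified oracle that answers early queries with $T$ replaced by zero.

*Stages cannot be skipped.* Run the algorithm against the modified oracle, and condition on its seed, the signs and all the $u_i$. Suppose that $i$ is the first locked stage at some time. This fact and the answers so far are determined by $z_1,\dots,z_i$. Indeed, a query in the shifting part of stage $i$ that does not unlock it has $T=0$, whatever $z_{i+1}$ is.

The variables $z_{i+1},z_{i+2},\dots$ are therefore still independent and uniform. At an early query, $\bar z(s)$ is a convex combination of at most two of them, with one weight at least $1/2$. The query lies in the valley with probability at most $Ch^l$.

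Except with probability $C(B+1)h^l$, no early query lies in the valley. In that case the true and modified runs coincide, and the output can lie in the final valley only if all $m$ stages have been unlocked.

*Each stage is expensive.* Fix $i$ and an integer $K$. Condition on everything except $u_i$ and the signs of stage $i$. Define an auxiliary run of the modified oracle in which stage $i$ stays locked and $\lambda(\|y-u_i\|/h)$ is replaced by $3$ in that stage. Stop it after $K$ queries in stage $i$.

This run agrees with the modified run up to and including the choice of the first query that unlocks stage $i$. It depends on $u_i$ only through the signs.

At each query, reveal all signs $\zeta_{i,Q}(\xi)$ with $\psi_{i,Q}(x)\ne0$. Let $\mathbb P_u$ be the law of this transcript when $u_i=u$, and let $\mathbb P_\circ$ be its law when all these signs are fair. A newly revealed sign of level $j$ contributes at most $\theta_j^2$ to $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_u)$ if its cube contains $u$, and nothing otherwise.

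A query reveals $O(1)$ signs per level, and a given cube of level $j$ contains a uniform $u$ with probability $2^{-jk}$. The chain rule, (13) and $k>4$ give
$$\mathbb E_u\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_u)\le CK\sum_{j=0}^J2^{-jk}\theta_j^2\le CKJ^2h^6/m^2.$$
Under $\mathbb P_\circ$, the queries are independent of $u$. By Pinsker's and Jensen's inequalities, stage $i$ is unlocked within its first $K$ queries with probability at most
$$CKh^k+\big(CKJ^2h^6/m^2\big)^{1/2}.$$
Take $K=\lfloor c\,m^2h^{-6}/J^2\rfloor$ with $c$ small. By (9), this probability is at most $1/10$.

*Conclusion.* Suppose that $B+1\le mK/2$. Unlocking every stage then requires at least $m/2$ stages to be unlocked within their first $K$ queries. By Markov's inequality, this has probability at most $1/5$. By (9), the probability of a skip is at most $CmKh^l=O(J^{-2})$.

Together with (14), this shows that for large $J$, with probability at least $1/2$, the output satisfies $\|\mathcal G_\eta(\hat x)\|\ge c\varepsilon$ for all $\eta\le1/(2L)$. By averaging, the same holds for some fixed instance. Finally,
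$$\varepsilon\asymp h^3R^2/m\asymp h^{3+\mu+2\mu/n},\qquad mK\asymp h^{-6-3\mu}/J^2.$$
Choose the largest $J$ with $c^2\varepsilon^2/2>\nu$. Then $\varepsilon\asymp\sqrt\nu$ and $mK\asymp\nu^{-\underline\beta_n}/\log^2(1/\nu)$, as required. ∎
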